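# Two counting proofs for BoostingTree: consistency and a sharp bound on the length of the leading model

Claude

*Autonomous unpublished manuscript*

**Abstract** BoostingTree grows many boosting sequences inside a common tree. Kocsis, György and Bán showed that it eventually generates every model of its base algorithm, and that after $t$ weak hypotheses have been computed its leading model has length at least $(\sqrt{2t+7}-1)/2$. In this paper we prove both theorems by counting the nodes created in a single round. The first count gives consistency together with an explicit deadline. The second needs no case analysis and no recurrence, and improves the length bound to $\sqrt t$. An example shows that this bound is asymptotically exact.

**Keywords** Boosting · Tree search · Consistency

## 1 Introduction

A boosting algorithm builds a model by adding one weak hypothesis at a time. Constraining the weak learner makes each step cheaper, at the risk of adding poor hypotheses. The BoostingTree algorithm of Kocsis et al. (2013) limits this risk by keeping all earlier models in a tree, so that any of them can be extended again under a different constraint.

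Two guarantees are known. The main one is consistency: in the limit, the training performance is no worse than that of the base algorithm. The other bounds the price of exploration by showing that the leading model is long. We prove both under the original assumption and without using any outside result. Each proof is one count:

- As long as a given node is missing, every round creates a member of one fixed finite set, and that set contains the missing node.
- A round that ends with a leader of length $L$ creates at most $2L-1$ nodes. No value of $L$ occurs twice, and the first $L$ odd numbers sum to $L^2$.

Earlier work is reviewed in Sect. 2. Section 3 defines the algorithm, with the proofs in Sect. 3.1, a worst-case example in Sect. 3.2, and a comparison with the original proofs in Sect. 3.3. Section 4 concludes.

## 2 Related work

The closest work is Sect. 3.1 of Kocsis et al. (2013), and we know of no later proof of either of its theorems. It adapts the analysis of the multi-start strategy MetaMax by György and Kocsis (2011), whose Theorem 15 is the model for the length bound. We take three observations from these papers and reprove them: a candidate with the smallest step count is always selected, no candidate whose step count exceeds the leader's is selected, and the leading length grows by one or two in each round. The first goes back to the DIRECT algorithm of Jones et al. (1993), which always divides a largest cell.

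Our consistency proof compares the expanded node with an available node on the path to the target. This device is familiar from the analysis of A* (Hart et al. 1968) and of general best-first search (Dechter and Pearl 1985). Bounding the search time by the size of a sublevel set is also standard; see, for example, Orseau et al. (2018).

## 3 The BoostingTree algorithm

Given a model $M$, a constraint $C$ and data $D$, the base algorithm returns a weak hypothesis $A(M,C,D)$. Run alone, it starts from the empty model $M_0^A$ and produces $M^A_{m+1}=M^A_m+A(M^A_m,\emptyset,D)$.

The *full tree* $\mathcal T$ has the empty model as its root. A node with model $M$ has one child, with model $M+A(M,C,D)$, for each constraint $C$ available at that node. For a node $u$, let $k(u)$ be its number of children in $\mathcal T$, and let its *length* $l(u)$ be its depth. Let $f(u)$ be the real-valued training performance of its model. The *score* $\hat f(u)$ is the maximum of $f$ over $u$ and its ancestors, so a child never scores less than its parent.

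Initially only the root is generated. To *expand* a node is to generate one of its missing children, chosen by any rule. A generated node is *active* if it has a missing child. Its *cumulative length* is

$$n(u)=l(u)+\text{the number of generated children of }u .$$

The *leader* is a longest node among the generated nodes of highest score. It is always a leaf of the generated tree, since a child would take precedence over it. The algorithm is given in Fig. 1.

> **Parameters:** positive, strictly decreasing functions $h_0,h_1,\dots$, each tending to zero.
>
> In round $r=1,2,\dots$:
>
> (a) An active node $x$ *qualifies* if, for some $c>0$,
> $$\hat f(x)+c\,h_{r-1}(n(x))>\hat f(y)+c\,h_{r-1}(n(y)) \tag{1}$$
> for all active $y$ with $(n(y),\hat f(y))\ne(n(x),\hat f(x))$. For each cumulative length that occurs among the qualifying nodes, select one of them, preferring smaller $l$ and then larger $f$.
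>
> (b) Expand each selected node.
>
> (c) Keep expanding the current leader until the leader is a node created in this round and is strictly longer than all other generated nodes.

**Fig. 1** The BoostingTree algorithm

We write $I_r$ for the leader after round $r$, and $t_r$ for the number of expansions, that is, of weak hypotheses computed, up to that point.

The published pseudocode needs interpretation in a few places, and we follow the accompanying text and proofs of Kocsis et al. (2013). Exhausted nodes do not compete (their Sect. 3.2). The count $t_r$ excludes the root, and "decreasing" is meant strictly, as their Sect. 3.1 requires. Their step (c) asks that the leader have been expanded in the current round. As in their proof, this means that the leading sequence has grown, since the leader itself is a leaf. Finally, their pseudocode sets the root's score to $0$. For nonnegative measures this does not affect the results: scores are still nondecreasing along paths, and the leader still maximizes $\hat f$ as defined here.

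### 3.1 Theoretical results

The only hypothesis is the original one.

**Assumption 1** Every node has finitely many available constraints, and at a node with model $M$ one of them satisfies $A(M,C,D)=A(M,\emptyset,D)$.

Thus $\mathcal T$ has finite levels, the models $M^A_m$ form a path in it, and every leaf of the generated tree is active. We need one fact about step (a) and one about step (c).

*Fact 1: Step (a) selects an active node of least cumulative length.* Among such nodes take one of highest score. It satisfies (1) for every $c$ against rivals with the same $n$ and a lower score, and for large $c$ against the finitely many rivals with larger $n$. So it qualifies, and a node with the same $n$ is selected.

*Fact 2: The nodes created in step (c) form a path, and each round ends with the height of the tree raised by at most two.* A new child of the leader becomes the leader, which gives the path. If the round starts at height $H$, step (b) leaves the height at most $H+1$. The loop therefore stops at the latest when the path reaches length $H+2$.

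For a node $v$ other than the root, define the finite set

$$S(v)=\{x\in\mathcal T: 1\le l(x)\le N\},\qquad N=\max_{u\text{ a proper ancestor of }v}\bigl(l(u)+k(u)\bigr).$$

Taking $u$ to be the parent of $v$ shows that $v\in S(v)$.

**Theorem 1** *Under Assumption 1, every non-root node $v$ of $\mathcal T$ is generated within $|S(v)|$ rounds. In particular, every model $M_m^A$ is generated, and*

$$\lim_{r\to\infty}\hat f(I_r)=\sup_{v\in\mathcal T}\hat f(v)\ \ge\ \lim_{m\to\infty}\hat f(M^A_m).$$

*Proof* If $v$ is missing at the start of a round, its deepest generated ancestor $u$ is active, so $n(u)<N$. By Fact 1 the round expands a node $x$ with

$$l(x)\le n(x)\le n(u)<N,$$

and so creates a new member of $S(v)$. After $|S(v)|$ such rounds all of $S(v)$, including $v$, is present. The limit statement follows because $\hat f(I_r)$ is the highest score generated so far. Both limits exist, possibly infinite, by monotonicity. □

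The second theorem relates the length of the leader to the total work.

**Theorem 2** *Under Assumption 1, for every $r\ge1$,*

$$r\le n(I_r)=l(I_r)<2r \tag{2}$$

*and*

$$l(I_r)\ \ge\ \sqrt{t_r}\ \ge\ \frac{\sqrt{2t_r+7}-1}{2}. \tag{3}$$

*Proof* Put $L_r=l(I_r)$, where $I_0$ is the root. As $I_r$ is a leaf, $n(I_r)=L_r$. By the stopping rule, $I_r$ is new and strictly longest, so $L_r$ is the height of the tree and $L_r>L_{r-1}$. Together with $L_1=1$ and Fact 2, this gives (2).

In round $r$, a node with $n>L_{r-1}$ fails (1) against $I_{r-1}$. Hence the nodes expanded in step (b) have distinct cumulative lengths in $\{0,\dots,L_r-1\}$. The nodes created in step (c) form a path below a leaf other than the root, so they have distinct lengths in $\{2,\dots,L_r\}$. Round $r$ therefore creates at most $2L_r-1$ nodes. Since $L_1<\dots<L_r$,

$$t_r\le 1+3+5+\dots+(2L_r-1)=L_r^2 .$$

The last inequality in (3) is equivalent to $2t_r+4\sqrt{t_r}\ge6$, which holds as $t_r\ge1$. □

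Both theorems hold for every run, however the constraints are chosen.

### 3.2 A worst-case example

Kocsis et al. (2013) left open whether their length bound is tight. The following example, which the proofs above do not use, has

$$l(I_r)=r,\qquad t_r=r^2-O(r\log r).$$

Thus $l(I_r)/\sqrt{t_r}\to1$, and the count in Theorem 2 loses nothing to first order.

Fix the functions $h_r$. Let $\mathcal T$ be binary, with children generated in a fixed order and the first child representing the unconstrained step. Put linearly independent hypotheses on the edges. Distinct nodes then have distinct models, so we may assign $f\in[0,1)$ as the nodes appear. The root and its first child get $f=0$.

We maintain the following property, which holds for $r=1$: *after round $r$ the leader has length $r$, and its parent has the same score and only one generated child.* The parent and the leader then have the same pair $(n,\hat f)$, so the tie rule prevents the leader from being selected in the next step (a).

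Let $r\ge2$, and let $a<1$ be the highest score at the start of round $r$. Write $h=h_r$, and choose $\varepsilon>0$ and $B$ with $a+2\varepsilon h(0)^2<B<1$. In step (b), let $z$ be the new child of the selected node of least cumulative length, and put $d_r=l(z)$. Since the leader was not selected, $d_r\le r-1$. Give the other nodes created in step (b) the value $0$. Give $z$ and the nodes created in step (c) the value

$$B-\varepsilon\,h(\min\{j+1,r\})^2,\qquad j\text{ being the length of the node}.$$

These values exceed $a$, so $z$ takes the lead and step (c) extends it to length $r$, using $r-d_r$ expansions. The values are nondecreasing along this path, so they are also the scores. The last two are equal, which restores the property.

In round $r+1$, the path node of length $j$ is active and has $n=\min\{j+1,r\}$. For an integer $m$ with $d_r<m\le r$, take $c=2\varepsilon h(m)$. On the path,

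$$\hat f+c\,h(n)=B+\varepsilon h(m)^2-\varepsilon\bigl(h(n)-h(m)\bigr)^2,$$

which is largest exactly when $n=m$, and then exceeds $B$. Off the path, $\hat f+c\,h(n)\le a+2\varepsilon h(0)^2<B$. Hence step (b) of round $r+1$ makes at least $r-d_r$ further expansions.

It remains to bound $d_r$. By Theorem 2, round $r$ starts with at most $(r-1)^2+1\le r^2$ nodes. If a shortest active node has length $j$, then all $2^j$ nodes of that length are present, so $j\le2\log_2r$. That node has $n\le j+1$, and Fact 1 gives $d_r\le j+2$. Therefore

$$r^2\ \ge\ t_r\ \ge\ 2\sum_{s=2}^{r-1}(s-d_s)=r^2-O(r\log r).$$

### 3.3 Discussion

The original consistency argument is already short, and ours uses the same two ingredients, Fact 1 and the finiteness of the levels. The simplification there is one of structure and is modest. The original passes through the claim that every node is eventually expanded as often as possible, and leaves its derivation to the reader. The natural derivation shows that the least cumulative length tends to infinity and then uses induction on the depth. Counting the nodes created while one target is missing replaces both steps by a single chain of inequalities, and supplies a deadline.

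More is removed from the proof of Theorem 2. The original obtains (2) from three cases, according to whether the old leader is expanded and whether it is overtaken. It then derives a recurrence for $t_r$, uses the upper bound in (2) to pass from lengths to round numbers, uses the lower bound to pass back, and solves a quadratic inequality. Following the height of the tree makes the identity of the leader irrelevant, which removes the cases. Charging each round to its final height removes the remaining steps, and gains an asymptotic factor of $\sqrt2$.

## 4 Conclusions

Both guarantees for BoostingTree follow from counting what one round creates. The counts give a deadline for every node and the bound $l(I_r)\ge\sqrt{t_r}$, whose constant is optimal for general performance measures. The measure in our example is artificial. It remains open to find natural conditions on the measure and the weak learner that explain the growth of order $t_r/\ln t_r$ observed by Kocsis et al. (2013) in ranking experiments.
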